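# Beyond Binary Labels: An Uncertainty Principle for Sufficiency, Separation and Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

With a binary label, the conflict between *sufficiency* and *separation* fades as a classifier improves: both violations are at most proportional to its error rate. Many binary labels, however, come from thresholding a number such as an income or a grade. We ask how much fairness an accurate model can provide when the number itself is predicted. Suppose a model has error $\sigma$ and may be post-processed in any way. We show that, up to constants, small targets for the separation gap, the sufficiency gap and the final error can be guaranteed if and only if the product of every two of them is at least $\sigma$. The best guarantee on the larger gap is therefore of order $\sqrt\sigma$, the fourth root of the mean squared error. For the $(\varepsilon,\delta)$ criteria of Gultchin et al., we find the exact constant in the trade-off. The optimal $\delta$ is $\sqrt\sigma\exp(-(1+o(1))\,\varepsilon_{\rm sep}\varepsilon_{\rm suff}/2\kappa\sigma)$, where $\kappa$ is the steepest slope of a log base-rate ratio. With equal tolerances, hiding the group from the post-processor halves this exponent. The results hold for any number of groups and all unequal, positive, smooth outcome densities on an interval.

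## 1 Introduction

Predictive systems in lending, education and criminal justice are commonly audited against two criteria. Write $Y$ for the outcome, $\hat Y$ for the prediction and $A$ for the group. *Separation*, $\hat Y\perp A\mid Y$, asks that people with the same outcome be scored alike. *Sufficiency*, $Y\perp A\mid\hat Y$, asks that a score mean the same thing in every group. The dispute over COMPAS led to the discovery that, with unequal base rates, only an essentially perfect predictor of a binary label satisfies both [3, 12].

Gultchin et al. [7] argued that one should balance the criteria rather than choose between them. They defined $(\varepsilon,\delta)$-separation and $(\varepsilon,\delta)$-sufficiency and refined the impossibility theorem in those terms. They then proposed fine-tuning an accurate model with the loss $\max(\Delta^{\rm suff},\Delta^{\rm sep})$, the larger of the two violations. Their premise is that accuracy makes room for both criteria.

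For binary labels, that room is ample. Fix the base rates, and suppose the conditional error probability, which is also the mean squared error, is at most $\sigma^2$. Then every group's precision and recall, for both classes, are $1-O(\sigma^2)$, so both gaps are $O(\sigma^2)$.

Yet three of the four datasets in [7] obtain their label by thresholding a grade point average, an income or a digit. This suggests a question: *if the label is left as a number, how much separation and sufficiency does accuracy buy?*

### 1.1 Our contributions

We answer this question with matching upper and lower bounds, for the worst model of a given accuracy.

Theorem 1 gives the three-way frontier up to constant factors. It has the form of an uncertainty principle, $\Delta^{\rm sep}\Delta^{\rm suff}\gtrsim\sigma$, and the same inequality ties each gap to the error. The minimax value of the loss of [7] is thus $\Theta(\sqrt\sigma)$, compared with $O(\sigma^2)$ for binary labels.

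Theorem 2 gives the exact exponent of $\delta$ for the $(\varepsilon,\delta)$ criteria, both with and without access to the group. When the group is available, the two tolerances enter only through their product.

The upper bounds come from explicit rules that need no knowledge of how the model's errors are distributed (Section 4). The obstruction already arises when two groups are graded on different scales (Section 5).

## 2 Background

**Approximate impossibility for binary labels** was established in [12, 15, 7]. Smola and Smola [16] recently bounded the error of a score linearly in the fairness tolerances. Work on **balancing the two criteria** includes a study of the feasible region [1], post-processing by integer programming [10], and minimizing the separation gap under exact sufficiency [2]. These results concern binary outcomes. For **separation in regression**, Tang and Zhang [18] study when the exact criterion of [8] is attainable and how randomization helps, without imposing sufficiency. The closest work on **both criteria in regression** is by Elzayn and Goldin [5]. For globally calibrated scores, they give an identity for first-moment gaps, an upper bound in terms of accuracy, and conditions for exact impossibility. We compare with it in Section 3.2.

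We borrow **tools from differential privacy** [4]. Laplace noise can hide a bounded shift between two distributions, as in the Wasserstein mechanism [17], and this alone gives approximate separation. Our sharp rule is an exponential mechanism [13]. Its density decays as fast as the constraints allow, as with the truncated Laplace mechanism [6]. Our lower bounds chain inequalities, as in group privacy and packing arguments [9]. One rule splits a prior into prescribed posteriors, as in [11]. The new ingredient is the interaction of the two criteria: sufficiency limits how much noise can be added, and an optimal chain uses both constraints. Randomized post-processing to reconcile fairness goals also appears, for binary labels, in [14].

## 3 Theoretical Contribution

### 3.1 Separation and Sufficiency

There are $m\ge2$ groups, numbered from $0$. In group $a$, the outcome $Y\in[0,1]$ has a positive $C^1$ density $p_a$, and these densities are not all equal. The role of the gap in base odds is played by

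$$\kappa=\max_{a,b,y}\ \frac{d}{dy}\log\frac{p_a(y)}{p_b(y)}>0 .$$

Unless stated otherwise, the constants $c,C>0$ and those in $O(\cdot)$ depend only on the $p_a$. They may change from line to line.

A *score* is a real random variable $X$, such as the output of a pretrained model. It is *$\sigma$-accurate* if $|X-Y|\le\sigma$ almost surely. It is *$\sigma$-accurate in mean square* if $\mathbb E[(X-Y)^2\mid Y,A]\le\sigma^2$.

A *predictor* $\hat Y$ is any real-valued randomized function of $(X,A)$. It is *blind* if it does not use $A$. Its error is $\mathrm{err}=\max_a\mathbb E[\,|\hat Y-Y|\mid A=a]$. Within group $a$, we write:

- $q_a$ for the law of $\hat Y$;
- $g_a(y,\cdot)$ for the law of $\hat Y$ given $Y=y$;
- $\pi_a(s,\cdot)$ for the law of $Y$ given $\hat Y=s$.

A predictor satisfies *$(\varepsilon,\delta)$-separation*, respectively *$(\varepsilon,\delta)$-sufficiency*, if

$$g_a(y,E)\le e^\varepsilon g_b(y,E)+\delta,\qquad\text{respectively}\qquad \pi_a(s,E)\le e^\varepsilon\pi_b(s,E)+\delta,$$

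for all groups $a,b$, almost every $y$ or $s$, and all Borel sets $E$. Sufficiency is required only where $q_a$ and $q_b$ both have positive density with respect to $q_a+q_b$. This convention strengthens our lower bounds. Our constructions do not exploit it, since their laws $q_a$ are mutually absolutely continuous.

The gaps $\Delta^{\rm sep}$ and $\Delta^{\rm suff}$ are the least admissible values of $\delta$ at $\varepsilon=0$. For binary variables, these definitions reduce to the criteria and pairwise gaps of [7].

### 3.2 Theoretical Result: An Uncertainty Principle

**Theorem 1.** *There are $c,C>0$ such that the following hold for all $\sigma\in(0,c]$.*

1. *Let $\alpha,\beta,\gamma\in(0,1]$ satisfy $\min\{\alpha\beta,\alpha\gamma,\beta\gamma\}\ge C\sigma$. Then every score that is $\sigma$-accurate in mean square has a predictor with $\Delta^{\rm sep}\le\alpha$, $\Delta^{\rm suff}\le\beta$ and $\mathrm{err}\le\gamma$.*
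2. *There is a $\sigma$-accurate score for which every predictor with $\Delta^{\rm sep},\Delta^{\rm suff}\le c$ satisfies*
$$\min\{\Delta^{\rm sep}\Delta^{\rm suff},\ \Delta^{\rm sep}\,\mathrm{err},\ \Delta^{\rm suff}\,\mathrm{err}\}\ge c\sigma .$$

The restriction to small gaps is needed because a constant predictor has $\Delta^{\rm sep}=0$. Taking $\alpha=\beta=\gamma$ gives the following.

**Observation 1.** *Under either notion of $\sigma$-accuracy,*
$$\sup_X\ \inf_{\hat Y}\ \max(\Delta^{\rm suff},\Delta^{\rm sep})=\Theta(\sqrt\sigma).$$

**How does this differ from the bound of Elzayn and Goldin?** They bound a signed, weighted sum of gaps in conditional *means* by a constant times the root mean squared error. The terms of that sum can cancel, so neither violation is controlled on its own. Our gaps compare conditional *distributions*, and so cover every decision based on $\hat Y$ and every threshold on $Y$. For these gaps an $O(\sigma)$ guarantee is false, even after optimal post-processing.

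Once the multiplicative tolerances exceed $\sqrt\sigma$, the additive slack falls exponentially, and we can identify the rate. Put $\varepsilon_*=\min(\varepsilon_1,\varepsilon_2)$ and

$$B(\varepsilon_1,\varepsilon_2)=\begin{cases}\varepsilon_1\varepsilon_2&\text{for unrestricted predictors,}\\ \varepsilon_*\varepsilon_2-\varepsilon_*^2/2&\text{for blind predictors.}\end{cases}$$

Let $\delta^*$ be the infimum of those $\delta$ for which every $\sigma$-accurate score has a predictor in the given class with $(\varepsilon_1,\delta)$-separation and $(\varepsilon_2,\delta)$-sufficiency.

**Theorem 2.** *For each of the two classes of predictors, the following hold.*

1. *Let $0<\sigma\le c$ and $\varepsilon_1,\varepsilon_2\in[0,1]$. Every $\sigma$-accurate score has a predictor with $\mathrm{err}\le C\sqrt\sigma$ that satisfies $(\varepsilon_1+C\sqrt\sigma,0)$-separation and $(\varepsilon_2+C\sqrt\sigma,\delta)$-sufficiency, where*
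$$\delta=C\sqrt\sigma\,\exp\Big(-\frac{B(\varepsilon_1,\varepsilon_2)}{2\kappa\sigma}\Big).$$
2. *For every $\kappa'\in(0,\kappa)$ there is $c'>0$ such that, whenever $\sigma,\varepsilon_1,\varepsilon_2\le c'$,*
$$\delta^*\ge c'\sqrt\sigma\,\exp\Big(-\frac{B(\varepsilon_1+\sqrt\sigma,\ \varepsilon_2+\sqrt\sigma)}{2\kappa'\sigma}\Big).$$

*Consequently, if $\varepsilon_i\to0$ and $\varepsilon_i/\sqrt\sigma\to\infty$ for $i=1,2$, then*

$$\delta^*=\sqrt\sigma\,\exp\Big(-(1+o(1))\frac{B(\varepsilon_1,\varepsilon_2)}{2\kappa\sigma}\Big).\tag{1}$$

For unrestricted predictors, (1) reads

$$\varepsilon_1\varepsilon_2=(2+o(1))\,\kappa\sigma\log(\sqrt\sigma/\delta^*).$$

When $\varepsilon_1=\varepsilon_2$, the blind exponent is half the unrestricted one.

The proofs are in the Appendix. The main idea is visible with two groups. Fix a prediction $s$, and let $z$ be the log ratio of the groups' densities at the outcome $y$, minus their log ratio at $s$. Switching groups changes the log-likelihood of $s$ by at most $\varepsilon_1$ under separation. Under sufficiency the bound is $\varepsilon_2+z$ in one direction and $\varepsilon_2-z$ in the other.

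For a suitable score, a pair of switches moves the outcome by $4\sigma$. Over that distance the log-likelihood can therefore fall by at most $2u(z)$, where

$$u(z)=\begin{cases}\min\{\varepsilon_1,\ \varepsilon_2,\ (\varepsilon_1+\varepsilon_2-z)/2\}&\text{(unrestricted),}\\ \min\{\varepsilon_1,\ \varepsilon_2-z\}&\text{(blind).}\end{cases}\tag{2}$$

Decay must stop at $z_*=\varepsilon_1+\varepsilon_2$, respectively $z_*=\varepsilon_2$, and the likelihood that remains must be absorbed by $\delta$. The exponent is thus determined by the area of a trapezoid:

$$\int_0^{z_*}u(z)\,dz=B(\varepsilon_1,\varepsilon_2).\tag{3}$$

## 4 Methods

Each rule first clips $X$ to $[0,1]$, which cannot increase its error. It then draws $\hat Y$ from a kernel $k_A(X,\cdot)$.

**Randomized binning (Theorem 1).** Choose a small $\tau$ with $1/\tau$ an integer. For $0\le j\le1/\tau$, let $x_j=j\tau$ and $\Lambda_j(x)=(1-|x-x_j|/\tau)_+$. Put $L=\max_a\|p_a'\|_\infty$.

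The outputs are triples $s=(j,b,\xi)$, where $b$ is a group index and $\xi=\pm1$. We represent them by distinct numbers, each within $\tau$ of its $x_j$. Define

$$\varphi_s(x)=\frac{\Lambda_j(x)}{2m}\Big(1+\xi\,\frac{p_b(x)-p_b(x_j)}{2L\tau}\Big),\qquad \nu_a(s)=p_a(x_j)+2mL\tau\,\xi\,\mathbf 1\{a=b\}.$$

The bracket lies in $[1/2,3/2]$ on the support of $\Lambda_j$, and $\nu_a>0$ for small $\tau$. Summing over $\xi$, then $b$, then $j$ gives $\sum_s\varphi_s=1$ and $\sum_s\nu_a(s)\varphi_s=p_a$. Hence both

$$k_a(x,s)=\varphi_s(x)\qquad\text{and}\qquad k_a(x,s)=\frac{\nu_a(s)\varphi_s(x)}{p_a(x)}\tag{4}$$

are probability kernels. The first favors separation and the second favors sufficiency.

**Tilted noise (Theorem 2).** Put $\lambda=\sqrt\sigma$, and for $t\ge0$ define

$$\omega(t)=\big[u(\kappa(t-\lambda)_+)\big]_+,\qquad U(t)=\frac t\lambda+\frac1{2\sigma}\int_\lambda^{\max(t,\lambda)}\omega,\qquad w(x)=e^{-U(|x|)}.$$

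Let $\Psi(t)=\min\{\kappa t,\ \varepsilon_1-\omega(t)\}$ in the unrestricted case, and $\Psi=0$ in the blind case. Put $\theta(t)=\Psi(t)/(\kappa t)\in[0,1]$, with $\theta(0)=0$, and $\ell_a=\log(p_a/p_0)$. The prediction has density

$$k_a(x,s)=\frac{w(x-s)\,e^{-\psi_a(x,s)}}{Z_a(x)},\qquad \psi_a(x,s)=\theta(|x-s|)\,\big(\ell_a(x)-\ell_a(s)\big),\tag{5}$$

on $s\in[0,1]$, where $Z_a(x)$ is the normalizer. The tilt cancels a fraction $\theta$ of the local difference in base rates. This fraction depends on the distance from the score, so that both tolerances are used fully.

## 5 Case Study: Grading Scales

Suppose two schools each divide $[0,1]$ into at most $n$ intervals and report the midpoint of the interval containing a student's outcome. If both use the same uniform scale, the reported grade has $\Delta^{\rm sep}=0$. It also has $\Delta^{\rm suff}=O(1/n)$, since $p_1/p_0$ varies by a factor $1+O(1/n)$ within a grade. Different scales behave differently.

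**Observation 2.** *If the two scales share no interior cut point, every predictor has $\max(\Delta^{\rm suff},\Delta^{\rm sep})\ge c/\sqrt n$.*

By Theorem 1, this rate is tight when the grades have width $O(1/n)$. So no conversion table between the scales, even a randomized one, recovers the guarantee of a common scale.

That an arbitrarily small misalignment suffices is due to the supremum in $\Delta^{\rm sep}$. The uncertainty principle itself does not rely on the supremum. For uniform scales offset by half a grade, it also holds for averaged gaps (Appendix A.6).

## 6 Conclusion

For a numerical outcome, accuracy still makes room for both sufficiency and separation, but what it controls is the product of their violations. Near the frontier, halving one gap doubles the other, up to constants. The constant in the corresponding $(\varepsilon,\delta)$ law is exactly $2\kappa$.

These are population-level, worst-case results, and the rules assume known outcome densities. Particular scores, such as a common grading scale, can do better. Finding the frontier for each individual score, and the leading constant in Observation 1, remain open.

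## Appendix A: Proofs from Sections 3 and 5

### A.1 Proof of Theorem 1, part 1

Assume that $\tau$ and $\sigma/\tau$ are small. For either kernel in (4), the function $k_a(\cdot,s)$ is $O(1/\tau)$-Lipschitz, is supported within $\tau$ of $x_j$, and has integral at least $c\tau$. At most $4m$ outputs have positive probability at any $x$. Also $|\hat Y-X|\le2\tau$, so $\mathrm{err}\le3\tau$.

Suppose first that $X=Y$. The first kernel has separation gap $0$. Its posteriors are proportional to $p_a\varphi_s$, so its sufficiency gap is $O(\tau)$. The second kernel has posteriors proportional to $\varphi_s$ in every group, so its sufficiency gap is $0$. It equals $\varphi_s(1+O(\tau))$, so its separation gap is $O(\tau)$.

For a general score, $g_a(y,s)=\mathbb E[k_a(X,s)\mid Y=y,A=a]$. The Lipschitz bound gives

$$\sum_s|g_a(y,s)-k_a(y,s)|\le C\sigma/\tau .$$

Fix $s$. If $t=|y-x_j|\ge2\tau$, then $k_a(y,s)=0$, and Chebyshev's inequality gives $g_a(y,s)\le4\sigma^2/t^2$. Therefore

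$$\int_0^1|g_a(y,s)-k_a(y,s)|\,dy\le C\sigma+C\sigma^2/\tau\le C\sigma .$$

Since $\int p_a(y)k_a(y,s)\,dy\ge c\tau$, every output has positive probability in every group. Moreover, each posterior is within $C\sigma/\tau$ in total variation of its value when $X=Y$.

Thus, for a large constant $K$, we can make either gap at most $K\sigma/\tau$ while keeping the other at most $K\sigma/\tau+K\tau$.

Let $\mu=\min(\alpha,\beta)$. By hypothesis, $\sigma/\mu\le\min\{\max(\alpha,\beta),\gamma\}/C$. For large $C$ we can choose a small $\tau\in[2K\sigma/\mu,\ 4K\sigma/\mu]$ with $1/\tau$ an integer. It satisfies

$$K\sigma/\tau\le\mu/2,\qquad K\tau\le\max(\alpha,\beta)/2,\qquad 3\tau\le\gamma .$$

The kernel favoring the smaller target meets all three requirements. ∎

### A.2 Proof of Theorem 2, part 1

Use rule (5), and put $N=B/(2\kappa\sigma)$ and $R=\lambda+z_*/\kappa$. The functions $\omega$ and $\Psi$ are $\kappa$-Lipschitz. By (3), $U(t)=t/\lambda+N$ for $t\ge R$. We also have

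$$\omega(t)+\Psi(t)\le\varepsilon_1,\qquad \omega(t)+\kappa t-\Psi(t)\le\varepsilon_2+\kappa\lambda+\kappa(t-R)_+ .\tag{6}$$

The first inequality is immediate. In the blind case, the second follows from $\omega(t)\le\kappa(R-t)_+$. In the unrestricted case, its left side equals $\max\{\omega,\ 2\omega+\kappa t-\varepsilon_1\}$, and we use $\omega\le\varepsilon_2$ and $2\omega\le\kappa(R-t)_+$.

**Normalizers.** We have $|\psi_a(x,s)|\le\kappa|x-s|$. Since $|\theta'(t)|\le2/t$, the function $\psi_a$ is $3\kappa$-Lipschitz in $x$.

Let $Z(x)=\int_0^1w(x-s)\,ds$. Since $w(x)\le e^{-|x|/\lambda}$, with equality for $|x|\le\lambda$, we get

$$\lambda/e\le Z\le2\lambda,\qquad |Z_a-Z|\le C\lambda^2 .$$

Moreover $|Z'(x)|=|w(x)-w(x-1)|\le1$. Hence $Z_a(x)=Z(y)e^{O(\lambda)}$ whenever $|x-y|\le\sigma=\lambda^2$.

**Separation.** Write $t=|y-s|$. For $|x-y|\le\sigma$ we have $|U(|x-s|)-U(t)|\le\omega(t)/2+O(\lambda)$. Averaging (5) over $X$ shows that the density $g_a(y,s)$ satisfies

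$$\Big|\log g_a(y,s)-\log\frac{w(y-s)}{Z(y)}+\psi_a(y,s)\Big|\le\frac{\omega(t)}2+O(\lambda).\tag{7}$$

In particular $g_a(y,s)\le Cw(y-s)/\lambda$, which gives $\mathrm{err}=O(\lambda)$.

For groups $a,b$, let $\zeta=\log\frac{p_a(y)}{p_b(y)}-\log\frac{p_a(s)}{p_b(s)}$. Then $|\zeta|\le\kappa t$ and $\psi_a(y,s)-\psi_b(y,s)=\theta(t)\zeta$. By (7),

$$\Big|\log\frac{g_a(y,s)}{g_b(y,s)}+\theta(t)\zeta\Big|\le\omega(t)+O(\lambda).\tag{8}$$

Since $|\theta(t)\zeta|\le\Psi(t)$, (6) gives $(\varepsilon_1+C\lambda,0)$-separation.

**Sufficiency.** We first estimate the density $q_a$. For $|x-y|\le\sigma$, the normalizer bounds give

$$\Big|p_a(y)k_a(x,s)-p_a(s)\frac{w(y-s)}{Z(y)}\Big|\le\frac C\lambda\Big(|w(x-s)-w(y-s)|+(\lambda+t)\,w(y-s)\Big).$$

Take the supremum over such $x$ and integrate in $y$. The first term in the bracket contributes at most $2\sigma\int|w'|=4\sigma$. The second contributes $O(\lambda^2)$. Thus

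$$q_a(s)=p_a(s)H(s)e^{O(\lambda)},\qquad H(s)=\int_0^1\frac{w(y-s)}{Z(y)}\,dy\ge\frac1{2e}.$$

The posterior density is $\pi_a(s,y)=p_a(y)g_a(y,s)/q_a(s)$. Since $H$ does not depend on the group, (8) and (6) give

$$\log\frac{\pi_a(s,y)}{\pi_b(s,y)}\le(1-\theta(t))\kappa t+\omega(t)+O(\lambda)\le\varepsilon_2+C\lambda+\kappa(t-R)_+ .$$

Using $1-e^{-x}\le x$, we obtain

$$\pi_a(s,y)-e^{\varepsilon_2+C\lambda}\pi_b(s,y)\le\kappa(t-R)_+\,\pi_a(s,y).$$

For $t\ge R$, (7) gives $\pi_a(s,y)\le Ce^{-N-t/\lambda}/\lambda$. The right side therefore has integral at most $C\lambda e^{-N}$ in $y$, for every $s$. ∎

### A.3 Preliminaries for the lower bounds

Fix $\kappa'\in(0,\kappa)$, taking $\kappa'=\kappa/2$ except in A.4, where constants may also depend on $\kappa'$. Relabel the groups so that $\ell=\log(p_1/p_0)$ has $\ell'\ge\kappa'$ on a closed interval $J$ of positive length. Let $J_0$ be the middle third of $J$.

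Consider any predictor with $(\varepsilon_1,\delta_1)$-separation and $(\varepsilon_2,\delta_2)$-sufficiency, where $\varepsilon_i\le1$. Let $f_a=dq_a/d(q_0+q_1)$ and $S=\{f_0f_1>0\}$. On $S$, put $v=\log(f_1/f_0)$. For Borel $E\subseteq S$, define

$$h(y,E)=\int_Ee^{\ell(y)-v(s)}\,g_1(y,ds).$$

The first claim restates sufficiency as a condition at each outcome.

**Claim 1.** *There is a function $d\ge0$ with $\int_0^1d\le C\delta_2$ such that, for almost every $y$ and all $E\subseteq S$,*

$$g_0(y,E)\le e^{\varepsilon_2}h(y,E)+d(y),\qquad h(y,E)\le e^{\varepsilon_2}g_0(y,E)+d(y).$$

*Moreover, $g_0(y,S)\ge1-\delta_1$ for almost every $y$.*

*Proof.* On $[0,1]\times S$, Bayes' rule gives

$$M_0:=p_0(y)\,dy\,g_0(y,ds)=q_0(ds)\,\pi_0(s,dy),$$
$$M_1:=p_0(y)\,dy\,h(y,ds)=q_0(ds)\,\pi_1(s,dy).$$

Integrating the sufficiency inequality against $q_0$ shows that

$$M=(M_0-e^{\varepsilon_2}M_1)_++(M_1-e^{\varepsilon_2}M_0)_+$$

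has mass at most $2\delta_2$. Its $y$-marginal is absolutely continuous; write it as $p_0(y)d(y)\,dy$. Disintegrating the inequalities $M_a\le e^{\varepsilon_2}M_{1-a}+M$ over $y$ proves the first assertion.

For almost every $y$ we have $g_a(y,\{f_a=0\})=0$ for $a=0,1$. Separation then gives $g_0(y,\{f_1=0\})\le\delta_1$, which proves the second. ∎

Extend $d$ by zero, and let $D(y)=\sum_{|i|\le2}d(y+2i\sigma)$. Then $\int D\le C\delta_2$. We discard all exceptional null sets together with their translates by multiples of $2\sigma$.

**The hard scores.** Groups other than $0$ and $1$ receive $X=Y$. Against unrestricted predictors, groups $0$ and $1$ receive

$$X=Y+(-1)^{\lfloor Y/2\sigma\rfloor+A}\,\sigma .\tag{9}$$

The outcomes $y$ and $y+2\sigma$ get the same score in one of the two groups, and that group alternates as $y$ advances by $2\sigma$. So for $y'=y\pm4\sigma$, one of the pairs $(t,t')=(y,\,y\pm2\sigma)$ or $(y\pm2\sigma,\,y')$ satisfies

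$$g_0(y,\cdot)=g_0(t,\cdot),\qquad g_1(t,\cdot)=g_1(t',\cdot),\qquad g_0(t',\cdot)=g_0(y',\cdot).\tag{10}$$

In particular,

$$h(t,\cdot)=e^{\ell(t)-\ell(t')}\,h(t',\cdot).\tag{11}$$

Against blind predictors we use a constant bias, $X=Y+(-1)^A\sigma$. Every blind predictor then has

$$g_0(t,\cdot)=g_1(t+2\sigma,\cdot).\tag{12}$$

Both scores are $\sigma$-accurate.

### A.4 Proof of Theorem 2, part 2

Take $\delta_1=\delta_2=\delta$ and the hard score for the class in question. Let $\bar u,\bar z_*,\bar B$ be the quantities in (2) and (3) with each $\varepsilon_i$ replaced by $\varepsilon_i+\lambda$, where $\lambda=\sqrt\sigma$. We may assume $\kappa\sigma\le\lambda$.

**Claim 2.** *Fix a sign $\pm$. Let $y$ and $y'=y\pm4\sigma$ lie in $J$. Suppose that $E\subseteq S$ and $\pm(\ell(y)-v)\ge z\ge0$ on $E$. Then*

$$g_0(y,E)\le e^{2\bar u(z)}g_0(y',E)+C(\delta+D(y)).$$

*Proof.* Say that passing from a measure $\mu$ to a measure $\mu'$ *costs* $x$ if $\mu(E)\le e^x\mu'(E)+C(\delta+D(y))$. All costs below are bounded above, so they add along a chain of bounded length.

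Let $t\in\{y,\ y\pm2\sigma,\ y'\}$. By separation, passing between $g_0(t,\cdot)$ and $g_1(t,\cdot)$ in either direction costs $\varepsilon_1$. Since $\ell$ increases on $J$, we have $\pm(\ell(t)-v)\ge z$ on $E$. Claim 1 then gives a second option in one direction:

- With sign $+$, we have $g_1(t,E)\le e^{-z}h(t,E)$, so passing from $g_1$ to $g_0$ costs $\varepsilon_2-z$.
- With sign $-$, we have $h(t,E)\le e^{-z}g_1(t,E)$, so passing from $g_0$ to $g_1$ costs $\varepsilon_2-z$.

**Case 1: unrestricted predictors.** The chain (10) switches groups once in each direction. It can therefore be traversed at cost $2\varepsilon_1$, or at cost $\varepsilon_1+\varepsilon_2-z$. Passing through $h$ instead, using (11) and Claim 1, costs $2\varepsilon_2+2\kappa\sigma$. The least of these three costs is at most $2\bar u(z)$.

**Case 2: blind predictors.** By (12), a step of $2\sigma$ to the right needs one switch from $g_1$ to $g_0$. A step to the left needs one switch from $g_0$ to $g_1$. For the corresponding sign, each step costs $\min\{\varepsilon_1,\varepsilon_2-z\}\le\bar u(z)$. Two steps prove the claim. ∎

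Fix $y\in J_0$, and split $S$ into $E_+=\{v\le\ell(y)\}$ and $E_-=\{v>\ell(y)\}$. Put

$$\eta=4\kappa'\sigma,\qquad n=\lceil(3\bar z_*+K\lambda)/\eta\rceil,\qquad \Gamma_i=\sum_{0\le j<i}2\bar u(j\eta),$$

where the constant $K$ satisfies $2-K^2/(8\kappa')\le-\log8$. For small $c'$ we have $n\eta\le1$ and $4\sigma n\le|J_0|$.

At $y\pm4\sigma i$, Claim 2 applies to $E_\pm$ with $z=i\eta$. Iterating it gives

$$g_0(y,E_\pm)\le e^{\Gamma_n}+C\sum_{i<n}e^{\Gamma_i}\big(\delta+D(y\pm4\sigma i)\big).\tag{13}$$

Since $\bar u$ is 1-Lipschitz, $\Gamma_i\le2+\frac2\eta\int_0^{i\eta}\bar u$ for $i\le n$. We use this to bound both terms of (13).

For the first term, (2) shows that for $z\ge\bar z_*$,

$$\int_0^z\bar u\le\bar z_*^2/2-(z-\bar z_*)^2/4 .$$

At $z=n\eta$ this is at most $-K^2\sigma/4$. Hence $e^{\Gamma_n}\le1/8$.

For the sum, note that $\bar u$ changes sign at $\bar z_*$, and $|\bar u(z)|\ge\lambda/2$ whenever $|z-\bar z_*|\ge\lambda$. With $\bar N=\bar B/(2\kappa'\sigma)$, it follows that

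$$\frac2\eta\int_0^z\bar u\le\bar N-\frac\lambda\eta\big(|z-\bar z_*|-\lambda\big).$$

As $\lambda^2/\eta$ is a constant,

$$\sum_{i<n}e^{\Gamma_i}\le Ce^{\bar N}\sum_{i\ge0}e^{-\lambda|i-\bar z_*/\eta|}\le Ce^{\bar N}/\lambda .$$

Now add (13) over the two signs and average over $y\in J_0$. By Claim 1,

$$1-\delta\le\tfrac14+C\delta e^{\bar N}/\lambda .$$

Therefore $\delta\ge c'\lambda e^{-\bar N}$, which proves part 2.

To obtain (1), apply part 1 with $\varepsilon_i-C\lambda$ in place of $\varepsilon_i$. The function $B$ is nondecreasing in each argument and homogeneous of degree two. Shifts of order $\lambda$ thus change it by a factor $1+o(1)$. Constant prefactors are absorbed because $B/\sigma\to\infty$. Finally, let $\kappa'$ increase to $\kappa$. ∎

### A.5 Proof of Theorem 1, part 2

Apply A.3 with $\varepsilon_1=\varepsilon_2=0$, $\delta_1=\alpha=\Delta^{\rm sep}$ and $\delta_2=\beta=\Delta^{\rm suff}$, where $\alpha,\beta\le c$. The next claim holds for every score. It says that small error or small gaps force the prediction to distinguish nearby outcomes.

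**Claim 3.** *If $\tau>C\min\{\mathrm{err},\ \alpha+\beta\}$, there are sets $E_y\subseteq S$ such that, whenever $2\tau\le r\le|J_0|$,*

$$\frac1{|J_0|}\int_{J_0}\big(g_0(y,E_y)-g_0(y+r,E_y)\big)\,dy\ge\frac12 .$$

*Proof.* It suffices to find a measurable $\rho:S\to\mathbb R$ with

$$\int_Jg_0\big(y,\{s\in S:|\rho(s)-y|\ge\tau\}\big)\,dy\le|J_0|/8 .\tag{14}$$

Indeed, put $E_y=\{s\in S:|\rho(s)-y|<\tau\}$. Then $E_y$ and $E_{y+r}$ are disjoint, so the average in the claim is at least $1-\alpha-\frac18-\frac18\ge\frac12$.

**Case 1: $\tau>C\,\mathrm{err}$.** Take $\rho(s)=s$. Markov's inequality gives (14).

**Case 2: $\tau>C(\alpha+\beta)$.** Extend $\ell|_J$ continuously to $\mathbb R$, with slope $\kappa'$ outside $J$. Let $\rho(s)$ be the preimage of $v(s)$ under this extension, and put $z=\min\{1,\kappa'\tau\}$. For $y\in J$, the set in (14) is covered by the two sets $F_\pm=\{s\in S:\pm(\ell(y)-v(s))\ge z\}$.

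Separation and Claim 1 give

$$e^z\big(g_0(y,F_+)-\alpha\big)\le h(y,F_+)\le g_0(y,F_+)+d(y),$$
$$g_0(y,F_-)-d(y)\le h(y,F_-)\le e^{-z}\big(g_0(y,F_-)+\alpha\big).$$

Hence $g_0(y,F_+\cup F_-)\le5(\alpha+d(y))/z$. Its integral is $O((\alpha+\beta)/z)$, which gives (14) for small $c$ and large $C$. ∎

Now take the score (9) and step to the right inside $J$. In (10) we have $t<t'$, so (11) gives $h(t,\cdot)\le h(t',\cdot)$. Using separation twice, or Claim 1 twice, yields

$$g_0(y,E)-g_0(y+4\sigma,E)\le\min\{2\alpha,\ D(y)\}\qquad(E\subseteq S).$$

Choose $\tau$ just above the threshold in Claim 3, and let $r=4\sigma\lceil\tau/2\sigma\rceil$. Then $r\le|J_0|$ for small $c$. Telescoping with $E=E_y$ and integrating gives

$$\tfrac12\le C(\tau/\sigma+1)\min(\alpha,\beta).$$

Since $\min(\alpha,\beta)$ is small, this implies $\tau\min(\alpha,\beta)\ge c\sigma$. Letting $\tau$ decrease to its threshold,

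$$\min(\alpha,\beta)\cdot\min\{\mathrm{err},\ \alpha+\beta\}\ge c\sigma .$$

All three product bounds follow, because $\min(\alpha,\beta)(\alpha+\beta)\le2\alpha\beta$. ∎

### A.6 Proof of Observation 2

Let $\alpha,\beta$ be the two gaps. We may assume $\alpha,\beta\le c$, since otherwise there is nothing to prove.

The law $g_0(y,\cdot)$ changes only at the cut points of group $0$. Near each of them $g_1(y,\cdot)$ is constant, so by separation each jump has total variation at most $2\alpha$. Each of these cut points lies in $[y,y+2\tau]$ for a set of $y$ of measure at most $2\tau$.

Claim 3 with $r=2\tau$ therefore gives $\frac12\le4n\alpha\tau/|J_0|$ for all small $\tau>C(\alpha+\beta)$. Hence $\alpha(\alpha+\beta)\ge c/n$, and so $\max(\alpha,\beta)\ge c/\sqrt n$. ∎

**Averaged gaps.** The score (9) determines $\lfloor Y/4\sigma\rfloor$ in group $0$ and $\lfloor Y/4\sigma+1/2\rfloor$ in group $1$. Its lower bounds therefore apply to two scales of width $4\sigma$ that are offset by half a grade.

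Those bounds also survive if the slacks vary with $y$ and $s$ and only their averages over group $0$ are bounded. Claim 1 uses the sufficiency slack only through its integral against $q_0$. In A.4 and A.5, the separation slack enters linearly, at fixed translates of $y$, and is then integrated over $y$.
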